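# Battery Pricing in Electricity Markets: An Optimal Uniform Price for an Unknown Number of Identical Owners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginal-cost pricing bounds the efficiency loss from strategic batteries when supply is linear, but not in general. A regulator who wants to do better typically knows neither the batteries' opportunity costs nor how many independent decision makers control them. We determine the best guarantee that a uniform storage price can give in this situation. Owners are identical, compete in quantities, and have a convex storage technology. Generation cost is convex, which allows nonlinear supply, transmission congestion, and stochastic demand. The regulator observes the realized market and knows that there are at least $k$ owners.

The optimal worst-case Price of Anarchy over symmetric equilibria is exactly
$$1+\frac{(k-1)^{k-1}}{k^k},$$
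which equals $2$, $5/4$, and $31/27$ for $k=1,2,3$. It is attained by averaging the marginal-cost prices that would arise if the fleet's dispatch were rescaled. Under this rule a symmetric equilibrium always exists, and storage is never paid more than the cost it saves. In smooth markets the guarantee covers all pure equilibria. No uniform price with upper semicontinuous total payment does better, even with one bus and two periods. Some restriction on owners is necessary: if a strategic owner faces a price-taking fringe with a different cost, no such price has a bounded Price of Anarchy.

## 1. Introduction

A large battery moves the prices at which it trades, so it can profit by shifting less energy than the system needs. Anunrojwong et al. (2024) measure the damage by the Price of Anarchy (PoA), the value of centrally operated storage divided by the value of strategically operated storage. With linear supply and $n$ identical batteries, they show that PoA is at most $1+1/(n(n+2))$. They also examine two remedies, a restriction on real-time trading and a discharge subsidy. The first raises system cost, and the second costs at least as much as it saves. A direct ban on withholding would require opportunity costs that the regulator does not observe. This leaves competition as the dependable remedy in their model.

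Two recent findings make it risky to rely on that remedy. First, the bound depends on linearity. Jiang et al. (2026) show that a single battery facing a convex supply curve can have an arbitrarily large PoA. Second, competitors are hard to count. Eschenbaum (2026) finds that separately owned Australian batteries that share bidding software behave as if they maximized joint profit once the software provider's share is large. We therefore ask:

> *How should batteries be paid when the regulator knows neither their opportunity costs nor how many of them really compete, and how much of the value of storage can it guarantee?*

We answer this question exactly for identical owners and uniform prices, meaning that all batteries receive the same price for the same product.

### 1.1. Summary of Main Contributions

Suppose the regulator knows that the number of owners is at least $k$. The case $k=1$ requires no knowledge of their number. With the convention $0^0=1$, define
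$$\gamma_k:=\max_{0\le u\le1}u^{k-1}(1-u)=\frac{(k-1)^{k-1}}{k^k},\qquad \kappa_k:=1+\gamma_k .$$

**A Pricing Rule and Its Equilibria.** Let $\lambda(Q)$ be the vector of marginal-cost prices when the fleet's dispatch is $Q$. We propose to settle storage at
$$P(Q)=\int_0^1\lambda(\kappa_k uQ)\,k u^{k-1}\,du .$$
The system operator can compute this price by rerunning its dispatch with rescaled storage injections. For any $n\ge k$ identical owners, symmetric equilibria exist and are exactly the solutions of one concave maximization problem (Theorem 1).

**A Welfare Bound for Convex Markets.** Each of these equilibria has PoA at most $\kappa_k$ (Theorem 2). Given convex costs and constraints, the bound does not depend on the supply curves, the network, the demand distribution, or the storage technology. In smooth markets it holds for every pure equilibrium (Theorem C.1).

**A Matching Lower Bound.** No uniform price with upper semicontinuous total payment has a better guarantee for all $n\ge k$ (Theorem 4). The threshold is abrupt for $k\ge2$. If such a rule secures a fraction $\rho>1/\kappa_k$ of the optimal value under perfect competition, it secures at most $k(1-\rho)$ with $k$ owners (Theorem 3). For example, a regulator can guarantee $80\%$ for every $n\ge2$. If it insists on more than $80\%$ under perfect competition, its guarantee under duopoly falls below $40\%$.

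Table 1 compares these results with the linear benchmark.

| Worst-case PoA over $n\ge k$ | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ |
|---|---|---|---|---|---|
| Marginal-cost price, linear supply (known) | 1.333 | 1.125 | 1.067 | 1.042 | 1.029 |
| Marginal-cost price, all convex markets | $\infty$ | $\infty$ | $\infty$ | $\infty$ | $\infty$ |
| Optimal uniform price, all convex markets | 2 | 1.250 | 1.148 | 1.105 | 1.082 |

*Table 1. Guarantees for symmetric equilibria of identical owners. The last row is $1+(1+o(1))/(ek)$.*

### 1.2. Related Work

**Efficiency of Strategic Storage.** Our welfare metric and our game in quantity policies come from Anunrojwong et al. (2024). Jiang et al. (2026) extend the linear bound to continuous time and general convex constraints. For one battery and deterministic two-level demand, they show that PoA is at most $2$ for monomial supply curves and unbounded for general convex ones. Both papers take the clearing-price rule as given. We optimize over it.

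**Market Power Mitigation.** Loeb and Magat (1979) align a monopolist's incentives by paying it the surplus it creates. Contreras-Ocaña et al. (2019) give a nonuniform pricing scheme for a storage aggregator, and Davoudi et al. (2026) restrict the schedules of a monopolistic aggregator in a network. Guo and Shmaya (2019) and Bergemann et al. (2025) study prior-free regulation of, and procurement from, a single firm. In these papers the regulator knows which firm it faces. Here one price must work for a few large owners and for many small ones.

**Cournot Games and Cost Sharing.** Johari and Tsitsiklis (2006) and Tsitsiklis and Xu (2012) bound Cournot efficiency losses in terms of the shape of the price curve. Moulin (2008) and Harks and Miller (2011) compare the worst-case efficiency of cost-sharing methods. Chen and Zhang (2012) are closest in aim: they find an optimal price mechanism, within an axiomatic class, for quadratic congestion costs. This literature allows heterogeneous players, and its guarantees depend on the class of cost functions or the number of players. We assume identical players and obtain an exact constant for all convex costs and all $n\ge k$.

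**Techniques.** Averaging marginal costs along a ray is the idea behind Aumann–Shapley prices (Aumann and Shapley 1974, Billera and Heath 1982). Weighted averages of this kind appear in Dubey et al. (1981). Describing a Cournot outcome as the maximizer of an auxiliary objective goes back at least to Bergstrom and Varian (1985); see also Slade (1994). Our upper bound tests the equilibrium against a scaled copy of the optimum, as in the capacity extension of Anunrojwong et al. (2024). Our lower bound builds on the familiar equal-revenue construction, which Jiang et al. (2026) use against marginal-cost pricing.

## 2. Model

**Market.** Storage trades $m$ products, indexed for example by bus, period, and settlement. Positive quantities denote discharge. In scenario $\omega$, let $V_\omega(Q)$ be the generation cost saved by the aggregate storage position $Q\in\mathbb R^m$. Generation cost is finite and convex in $Q$, so $V_\omega$ is concave with $V_\omega(0)=0$. The *marginal-cost price* $\lambda_\omega(Q)$ is a supergradient of $V_\omega$ at $Q$, with ties broken arbitrarily. Both maps are jointly measurable, and
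$$|\lambda_\omega(Q)|\le a(\omega)+L|Q|$$
for a square-integrable $a$ and a constant $L$. We call this a *convex market*.

A *policy* is an element of $L^2(\Omega;\mathbb R^m)$. For policies we write $\langle X,Y\rangle=\mathbb E[X\cdot Y]$ and $V(Q)=\mathbb E[V_\omega(Q(\omega))]$, and we suppress $\omega$ in prices. The growth condition makes $V$ finite and Lipschitz on bounded sets.

**Battery Technology.** The fleet's feasible policies form a closed, bounded, convex set $Z$ containing $0$. This set encodes energy balance, power and state-of-charge limits, and nonanticipativity. The expected operating cost $c:Z\to[0,\infty)$, which may include wear and forgone outside revenue, is convex and lower semicontinuous with $c(0)=0$. The value of storage and its centralized optimum are
$$W(Q):=V(Q)-c(Q),\qquad W^*:=\max_{Q\in Z}W(Q).$$
An *instance* consists of a convex market and a technology $(Z,c)$.

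**Uniform Price Rules.** A uniform price rule assigns a price vector $P(Q)\in\mathbb R^m$ to each realized market and aggregate position. It may depend in any way on the realized demands, supply curves, and network. It may not depend on the scenario distribution, the technology, or the number of owners. A rule is *regular* if the total payment $P(Q)\cdot Q$ is upper semicontinuous in $Q$ in each realized market.

**Owners and Equilibrium.** There are $n$ identical owners, each holding a share $w=1/n$ of the fleet. Owner $b$ chooses $y_b\in Z$, delivers $wy_b$, and earns
$$w\bigl[\langle P(Q),y_b\rangle-c(y_b)\bigr],\qquad Q=w\sum_{j=1}^n y_j .$$
A policy $Q\in Z$ is a *symmetric equilibrium* if
$$\bigl\langle P\bigl((1-w)Q+wY\bigr),Y\bigr\rangle-c(Y)\le\langle P(Q),Q\rangle-c(Q)\quad\text{for all }Y\in Z. \tag{1}$$
Setting $w=0$ in (1) gives price-taking behavior, which we denote by $n=\infty$.

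**Guarantees.** A rule *guarantees* $\rho\in(0,1]$ on an instance with $n$ owners if a symmetric equilibrium exists and every symmetric equilibrium satisfies $W(Q)\ge\rho W^*$. Let $\mathrm{PoA}_n(P)$ be the infimum of $1/\rho$ over the values $\rho$ that $P$ guarantees on all instances with $n$ owners. It is infinite if there is no such value.

### 2.1. Discussion of Model Assumptions

**Convex Markets.** The model covers step supply curves, ramping costs, and DC network constraints, provided that shortages and surpluses carry finite penalty prices. It also covers the two-settlement cost of Anunrojwong et al. (2024),
$$\sum_t\Bigl[k_s\,\Gamma\bigl(\mu_t-z_t^{DA}\bigr)+k_f\,\Gamma\Bigl(\mu_t-z_t^{DA}+\frac{D_t-\mu_t-z_t^{RT}}{k_f}\Bigr)\Bigr].$$
Here $D_t$ is net demand with mean $\mu_t$, the shares of slow and fast generators are $k_s$ and $k_f$, and $\Gamma'$ is any nondecreasing inverse supply curve of at most linear growth. The marginal cost of a day-ahead position is $k_s\lambda_t^{DA}+k_f\lambda_t^{RT}$, a mix of the two clearing prices. Our rule averages this quantity, so it finalizes day-ahead payments after real time.

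**Identical Owners.** The baseline competition results of Anunrojwong et al. (2024) and Jiang et al. (2026) also assume identical owners. The fleet itself may contain many different batteries at many buses, but each owner holds the same share of it. This is no restriction when $n=1$. Section 6.3 shows that the assumption cannot simply be removed.

**Uniform Prices.** Under a uniform price, an owner gains nothing by splitting or merging registrations or by trading between its own batteries. Idle capacity earns nothing. These properties suit a regulator who cannot observe control. Our lower bound does not cover mechanisms that pay for verified capacity or learn the technology from past days.

## 3. Battery Operations under Averaged Prices

### 3.1. The Averaged Price

For an integer $k\ge1$ and a number $\kappa\ge1$, define the *averaged price* in each scenario by
$$P^{k,\kappa}(Q):=\int_0^1\lambda(\kappa uQ)\,k u^{k-1}\,du. \tag{2}$$
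The simplest case is $k=1$ and $\kappa=2$ on one bus with one settlement. If net demand is $D_t$ and storage discharges $Q_t$, the price is the average of the supply curve between $D_t-2Q_t$ and $D_t$. This window is centered at the quantity that generators actually serve.

An example explains the two parameters. Suppose that shifting $z$ units saves $\min\{z,\theta\}$ and costs $c_0\in(0,1)$ per unit, and that capacity is ample. The rule pays a spread of $\min\{1,(\theta/\kappa z)^k\}$. With $k$ owners, the equilibrium is $z=\theta/\kappa$, which yields a fraction $1/\kappa$ of the optimum. Price takers instead expand until the spread equals $c_0$. Writing $c_0=u^k$, their fraction when they overshoot $\theta$ is
$$\frac{1-u^{k-1}/\kappa}{1-u^k}.$$
This is at least $1/\kappa$ exactly when $\kappa\ge1+u^{k-1}(1-u)$. Thus $\kappa_k$ balances withholding by a few owners against excessive cycling by many.

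### 3.2. Decentralized Battery Operations

Define the concave functionals
$$U(Q):=\frac{V(\kappa Q)}{\kappa},\qquad \Phi(Q):=\int_0^1U(uQ)\,k u^{k-2}\,du,\qquad F:=\frac kn\,U+\Bigl(1-\frac kn\Bigr)\Phi ,$$
where $n\ge k$. The integral converges for $k=1$ because $U(uQ)=O(u)$.

**Theorem 1 (Equilibrium).** *Consider any instance with $k\le n<\infty$ identical owners and the rule $P^{k,\kappa}$. A policy is a symmetric equilibrium if and only if it maximizes $F-c$ over $Z$. A maximizer exists, and the rule is regular.*

The proof is in Appendix A. An owner's profit need not be concave, so first-order conditions are not enough. The proof bounds the gain from any deviation, however large, by the change in $F-c$.

The theorem also identifies the remaining distortion. If $n=k$ and $c=0$, then $Q^*/\kappa$ is an equilibrium whenever the centralized policy $Q^*$ is also optimal over $\kappa Z$, that is, whenever capacity does not bind. Storage then withholds the same fraction of every position. In particular, its split between day-ahead and real-time trading is the centralized one.

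## 4. Comparing Centralized and Decentralized Operations

**Theorem 2 (Welfare Guarantee).** *Let $\kappa\ge\kappa_k$. On every instance with $k\le n<\infty$ identical owners, every symmetric equilibrium under $P^{k,\kappa}$ satisfies*
$$W(Q)\ge W^*/\kappa .$$
*Moreover, $P^{k,\kappa}(Q)\cdot Q\le V_\omega(Q)$ in every scenario and for every position $Q$.*

*Proof of Theorem 2.* The proof reduces the comparison to a function of one variable. Fix an equilibrium $Q$ and let $f(u):=U(uQ)$. This function is concave and Lipschitz on $[0,1]$, with $f(0)=0$ and $\kappa f(1/\kappa)=V(Q)$.

Let $\bar H(u):=\min\{\kappa u,1\}$. For any Lipschitz $H\le\bar H$ with $H(0)=0$ and $H(1)=1$,
$$\int_0^1f'\,dH\le\int_0^1f'\,d\bar H=V(Q). \tag{3}$$
Indeed, integration by parts gives $\int f'\,d(\bar H-H)=-\int(\bar H-H)\,df'$, which is nonnegative because $f'$ is nonincreasing.

Fix $X\in Z$. We write $U'(Q;d)$ for the one-sided directional derivative. Concavity and (3) with $H(u)=u$ give
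$$U'(Q;X-Q)\ge U(X)-f(1)\ge U(X)-V(Q). \tag{4}$$

We next prove the same bound for $\Phi$. The directional derivative of a concave function is superadditive in the direction, and $X-Q=(X-uQ)-(1-u)Q$. Hence, wherever $f$ is differentiable,
$$U'(uQ;X-Q)\ge U(X)-f(u)-(1-u)f'(u).$$
Dominated convergence gives $\Phi'(Q;d)=\int_0^1U'(uQ;d)\,ku^{k-1}du$. Also, $\int_0^1 f(u)\,ku^{k-1}du=\int_0^1 f'(u)(1-u^k)\,du$. Therefore
$$\Phi'(Q;X-Q)\ge U(X)-\int_0^1f'(u)\bigl[1-u^k+ku^{k-1}(1-u)\bigr]du .$$
The bracket is the derivative of $H(u)=u+u^k(1-u)$. This function satisfies $H(u)\le1$ and
$$H(u)=u\bigl(1+u^{k-1}(1-u)\bigr)\le\kappa_ku\le\kappa u .$$
So (3) applies, and
$$\Phi'(Q;X-Q)\ge U(X)-V(Q). \tag{5}$$

By Theorem 1, $Q$ maximizes $F-c$. Since $c$ is convex, $F'(Q;X-Q)\le c(X)-c(Q)$. Since $n\ge k$, $F$ is a convex combination of $U$ and $\Phi$. Thus (4) and (5) give
$$V(Q)-c(Q)\ge U(X)-c(X)\qquad\text{for all }X\in Z .$$
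Take $X=Q^*/\kappa$, where $Q^*$ is centrally optimal. Then $U(X)=V(Q^*)/\kappa$ and $c(X)\le c(Q^*)/\kappa$, which proves the welfare bound.

For the payment bound, define $f$ in the same way for a single scenario and an arbitrary position. The payment is $\int_0^1f'(u)\,ku^{k-1}du$, so (3) with $H(u)=u^k$ completes the proof. ∎

Generators and load can still be settled at marginal-cost prices, with the difference recovered or rebated through uplift. By the payment bound, the rest of the market as a whole is never worse off than without storage.

## 5. Limits of Market Power Mitigation

The lower bound uses very simple markets. Fix any nondecreasing inverse supply curve $p$ with
$$p=0\text{ on }(-\infty,-1],\qquad p=1\text{ on }[1,\infty),\qquad\int_{-1}^1p=1 .$$
The curve may be smooth or a single step. It describes surplus renewable energy at cost $0$ and thermal generation at cost $1$. A *test market* has this curve, one bus, one settlement, and two periods with net demands $-M$ and $\theta$, where $2\le\theta\le M-2$.

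**Theorem 3 (Competition versus Concentration).** *Let $k\ge1$ and $1/\kappa_k<\rho\le1$. Let $P$ be a uniform price rule that is regular on test markets. Suppose that, on each deterministic instance in a test market, $P$ guarantees $\rho$ either for $n=\infty$ or for infinitely many finite $n$. Then, for every $\delta>0$, there is an instance with finitely many scenarios, each a test market, in which $W^*>0$ and $k$ identical owners have a symmetric equilibrium with*
$$W(Q)\le\bigl(k(1-\rho)+\delta\bigr)W^* .$$

The proof is in Appendix B. Efficiency under competition forces the rule to pay the full spread at some quantity close to $\rho\theta$ or above. It also limits the total payment to about $(1-\rho)\theta$ when storage floods the market. We then let peak demand range over many scales and tie each owner's quantities together across scenarios. To serve a large peak, an owner must flood the smaller ones and give up its revenue there. One more scenario deters small deviations. That scenario can be constructed when $1-\rho<\gamma_k\rho$, which is the condition $\rho>1/\kappa_k$.

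**Theorem 4 (Optimal Uniform Price).** *For identical owners and every $k\ge1$,*
$$\min_{P\ \mathrm{regular}}\ \sup_{k\le n<\infty}\mathrm{PoA}_n(P)=1+\frac{(k-1)^{k-1}}{k^k},$$
*and the minimum is attained by $P^{k,\kappa_k}$.*

*Proof of Theorem 4.* Theorems 1 and 2 give the upper bound. A regular rule with a smaller value would guarantee some $\rho>1/\kappa_k$ for all finite $n\ge k$. Theorem 3 would then give $\rho\le k(1-\rho)$. This is impossible, because $1-\rho<\gamma_k\rho$ and $k\gamma_k=(1-1/k)^{k-1}\le1$. ∎

Taking $\rho=1$ in Theorem 3 shows that a regular rule that is efficient under perfect competition has infinite PoA for every finite $n$. This includes marginal-cost pricing. When $p$ is continuous, that rule is regular on test markets, and its price-taking equilibria are exactly the optimal policies.

## 6. Extensions

Formal statements and proofs for Sections 6.1 and 6.3 are in Appendix C.

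### 6.1. Asymmetric Equilibria

Identical owners might still choose different policies. Theorem C.1 shows that this does not affect welfare when marginal-cost prices are uniformly Lipschitz and the averaged price is differentiable. Every pure equilibrium then has the aggregate dispatch and total cost of a symmetric one.

These conditions hold if each $V_\omega$ is twice continuously differentiable with a uniformly bounded Hessian. Test markets can be chosen to have this property. Hence $\kappa_k$ remains the optimal constant if we restrict attention to smooth markets and impose the welfare requirement on all pure equilibria.

### 6.2. Linear Supply Curves

A regulator may prefer to leave prices unchanged where the linear theory applies. If $\lambda$ is affine, then (2) gives
$$P^{k,\kappa}(Q)=\lambda\Bigl(\frac{\kappa k}{k+1}\,Q\Bigr).$$
The choice $\kappa=1+1/k\ge\kappa_k$ therefore reproduces marginal-cost pricing in every linear market. By Theorem 2, it also has PoA at most $1+1/k$ in every convex market with $n\ge k$ identical owners. For $k=1$ it is the optimal rule itself.

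### 6.3. Heterogeneous Owners

Consider one strategic owner and a price-taking fringe with a different unit cost. Theorem C.2 shows that no regular uniform price guarantees any positive fraction of the optimum in this setting. The high-cost fringe can fill the market almost to the point where the price starts to fall, which keeps the low-cost owner out.

## 7. Conclusion

For identical owners competing in quantities, bounded inefficiency can be restored in every convex market by changing how storage is paid. The regulator needs its own dispatch model and a lower bound $k$ on the number of owners. The resulting guarantee, $1+(k-1)^{k-1}/k^k$, is the best possible for a regular uniform price. It also measures the value of assured competition: ruling out monopoly raises the guaranteed share of the value of storage from $50\%$ to $80\%$.

Several questions remain. Our lower bound uses an S-shaped supply curve and scenario-dependent operating limits, so narrower classes of instances may admit smaller constants. General guarantees for unequal owners will require further assumptions or instruments. Finally, the guarantee is a worst-case one, and we have not measured how the rule performs on market data.

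## Appendix A. Proofs for Section 3

*Proof of Theorem 1.* Write $P=P^{k,\kappa}$ and $R(Q):=\langle P(Q),Q\rangle$. The functionals $U$ and $\Phi$ are concave and Lipschitz on bounded sets.

We first record two identities. Since $\lambda(\kappa uQ)$ is a supergradient of $U$ at $uQ$,
$$U(uX)-U(uQ)\le u\langle\lambda(\kappa uQ),X-Q\rangle .$$
Multiplying by $ku^{k-2}$ and integrating gives
$$P(Q)\in\partial\Phi(Q). \tag{6}$$
Next, $f(u)=U(uQ)$ satisfies $f'(u)=\langle\lambda(\kappa uQ),Q\rangle$ for almost every $u$. Integration by parts gives
$$R(Q)=\int_0^1f'(u)\,ku^{k-1}du=kU(Q)-(k-1)\Phi(Q). \tag{7}$$
Applied to a single scenario, (7) shows that the total payment is continuous, so the rule is regular. It also shows that $F=wR+(1-w)\Phi$.

Suppose all owners use $Q$ and one deviates to $Y$. The aggregate becomes $Q'=(1-w)Q+wY$, and $wY=wQ'+(1-w)(Q'-Q)$. The deviator's gain is therefore
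$$\begin{aligned}G&=w\bigl[R(Q')-R(Q)\bigr]+(1-w)\langle P(Q'),Q'-Q\rangle-w\bigl[c(Y)-c(Q)\bigr]\\&=F(Q')-F(Q)-(1-w)E-w\bigl[c(Y)-c(Q)\bigr],\end{aligned}\tag{8}$$
where
$$E:=\Phi(Q')-\Phi(Q)-\langle P(Q'),Q'-Q\rangle .$$
By (6) at $Q'$, we have $E\ge0$.

*Maximizers are equilibria.* Convexity gives $c(Q')-c(Q)\le w[c(Y)-c(Q)]$. Hence $G\le(F-c)(Q')-(F-c)(Q)$. Since $Q'\in Z$, this is nonpositive when $Q$ maximizes $F-c$.

*Equilibria are maximizers.* Let $Q$ be a symmetric equilibrium, fix $X\in Z$, and set $d=X-Q$. For $0<h\le w$, take $Y=Q+(h/w)d$, so that $Q'=Q+hd$. By (8), concavity of $F$, and convexity of $c$,
$$0\ge G\ge h\bigl[(F-c)(X)-(F-c)(Q)\bigr]-(1-w)E .$$
The function $\varphi(h)=\Phi(Q+hd)$ is finite and concave on $\mathbb R$. By (6), $\langle P(Q'),d\rangle$ is a supergradient of $\varphi$ at $h$, so it lies between the right derivatives $\varphi'_+(h)$ and $\varphi'_+(0)$. The right derivative is right-continuous, so $E/h\to0$ as $h\downarrow0$. Dividing by $h$ and taking the limit gives $(F-c)(X)\le(F-c)(Q)$.

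*Existence.* The set $Z$ is weakly compact. The function $F-c$ is concave and upper semicontinuous, hence weakly upper semicontinuous. It therefore attains its maximum. ∎

## Appendix B. Proofs for Section 5

In a test market, a *cycle* of size $z\in[0,M-1]$ charges $z$ in period 1 and discharges it in period 2. Charging adds no generation cost, so the cycle saves $v(z)=\int_{\theta-z}^{\theta}p$. Thus
$$v(z)\le\min\{z,\theta\},\qquad v(z)=z\ \text{ for }z\le\theta-1,\qquad v(z)=\theta\ \text{ for }z\ge\theta+1 .$$
Let $\pi(z)$ be the period-2 price minus the period-1 price that the rule assigns to this cycle. By regularity, $z\pi(z)$ is upper semicontinuous. So is $z^n(\pi(z)+\sigma)$ for every integer $n\ge1$ and constant $\sigma$.

We use Bernoulli's inequality in the form
$$nz-(n-1)x\le z^n/x^{n-1}\qquad(x>0,\ z\ge0). \tag{9}$$

**Lemma B.1.** *Suppose that $x>0$ maximizes $z^n\phi(z)$ on $[0,\bar z]$ and that $\phi(x)\ge0$. If $y\ge0$ and $z=(1-1/n)x+y/n\le\bar z$, then $y\phi(z)\le x\phi(x)$.*

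*Proof.* The claim is immediate if $\phi(z)\le0$. Otherwise, (9) gives $y\phi(z)\le z^n\phi(z)/x^{n-1}\le x\phi(x)$. ∎

**Lemma B.2.** *Under the hypotheses of Theorem 3, fix a test market and let $\ell:=\rho(\theta-1)$.*

*(i) For $0<z\le M-1$, we have $\pi(z)\le v(z)/z\le1$. If also $z>\ell$, then $\pi(z)\le(\theta-\ell)/(z-\ell)$.*

*(ii) For each $h\in(0,\theta-1]$, there is $x\in[\rho h,h]$ with $\pi(x)=1$.*

*Proof.* (i) We may assume $\pi(z)>0$. Consider the technology that allows cycles in $[0,z]$ at unit cost $c_0\in[0,\pi(z))$. For $n=\infty$, the cycle $z$ is an equilibrium.

For finite $n$, let $z_n$ maximize $t^n(\pi(t)-c_0)$ on $[0,z]$. The maximum is positive, so $z_n$ is a symmetric equilibrium by Lemma B.1. Let $K$ be the maximum of $t(\pi(t)-c_0)$ on $[0,z]$. Then $z_n^{n-1}K\ge z^n(\pi(z)-c_0)$, which implies $z_n\to z$.

In either case, the guarantee yields $v(z)-c_0z\ge\rho\,(v(y)-c_0y)$ for all $y\in[0,z]$. Letting $c_0\uparrow\pi(z)$ gives
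$$v(z)-z\pi(z)\ge\rho\bigl(v(y)-y\pi(z)\bigr).$$
The choice $y=0$ proves the first bound. For $z\ge\theta$, the choice $y=\theta-1$ gives $\theta-z\pi(z)\ge\ell(1-\pi(z))$, which is the second bound. For $\ell<z<\theta$, the second bound follows from $\pi(z)\le1$.

(ii) Allow cycles in $[0,h]$ at unit cost $1-\eta$, where $0<\eta<1$. A cycle $x$ has value $\eta x$, so the guarantee provides an equilibrium $x_\eta\in[\rho h,h]$. Owners can stay idle, so $\pi(x_\eta)\ge1-\eta$. Let $x$ be a limit point as $\eta\downarrow0$. Upper semicontinuity gives $\pi(x)\ge1$, and (i) gives equality. ∎

*Proof of Theorem 3.* Let $r:=1-\rho$. The hypothesis $\rho>1/\kappa_k$ says that $r<\gamma_k\rho$. In particular, $kr<\rho$.

The instance has scenarios $i=0,\dots,J$. Scenario $i$ is the test market with peak demand $\theta_i$, and its spread is $\pi_i$. Write
$$\ell_i:=\rho(\theta_i-1),\qquad s_i:=\theta_i-\ell_i=r\theta_i+\rho .$$

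**Step 1: Constants.** Choose $\theta_0\ge2$ so large that $s_0<\gamma_k\ell_0$. Choose $u\in(0,1)$ with $u\ge1-1/k$ and $s_0<\ell_0u^{k-1}(1-u)$. For $k\ge2$ take $u=1-1/k$, and for $k=1$ take $u$ small. Define
$$\bar z:=\frac{\ell_0}{u},\qquad\varepsilon:=\frac12\Bigl(\ell_0u^{k-1}-\frac{s_0}{1-u}\Bigr)>0,\qquad A:=\frac{7k+1}{\varepsilon},\qquad\Theta:=1+\frac{\bar z}{\rho}.$$
These constants do not depend on $J$. Note that $\theta_0=\ell_0+s_0\le\ell_0(2-u)\le\bar z$.

For $1\le i\le J$, set $\theta_i:=2^i\Theta$. Use $M:=2\theta_J+2$ in every scenario. Give scenario $0$ weight $A$ and scenario $i\ge1$ weight $1/\theta_i$. Probabilities are proportional to the weights, and we omit the normalizing factor. Finally, let
$$\sigma:=\frac1A\sum_{i=1}^J\frac1{\theta_i},\qquad\text{so that}\qquad\sigma\bar z\le\frac{\bar z}{A\Theta}\le\varepsilon .$$

**Step 2: A scenario that deters deviations.** Let $x_0$ maximize $z^k(\pi_0(z)+\sigma)$ on $[0,\bar z]$. By Lemma B.2(ii) with $h=\theta_0-1$, the maximum is at least $\ell_0^k$. Hence $x_0>0$ and
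$$x_0\pi_0(x_0)\ge\frac{\ell_0^k}{x_0^{k-1}}-\varepsilon=\Bigl(\frac{\bar z}{x_0}\Bigr)^{k-1}\ell_0u^{k-1}-\varepsilon. \tag{10}$$
For $y_0\in[0,M-1]$, let $z_0=(1-1/k)x_0+y_0/k$ and $\Delta_0:=y_0\pi_0(z_0)-x_0\pi_0(x_0)$. We claim that
$$\Delta_0\le-\sigma(y_0-x_0)\ \text{ if }z_0\le\bar z,\qquad\Delta_0\le-\varepsilon\ \text{ if }z_0>\bar z. \tag{11}$$
The first case is Lemma B.1 with $\phi=\pi_0+\sigma$. In the second case, Lemma B.2(i) gives
$$y_0\pi_0(z_0)\le s_0\,\frac{kz_0-(k-1)x_0}{z_0-\ell_0}.$$
The fraction is nonincreasing in $z_0$, because $(k-1)x_0\le(k-1)\ell_0/u\le k\ell_0$. Evaluating it at $\bar z$ and applying (9) gives
$$y_0\pi_0(z_0)\le\frac{s_0\,\bar z^k}{x_0^{k-1}(\bar z-\ell_0)}=\Bigl(\frac{\bar z}{x_0}\Bigr)^{k-1}\frac{s_0}{1-u}.$$
Together with (10), this yields $\Delta_0\le-2\varepsilon(\bar z/x_0)^{k-1}+\varepsilon\le-\varepsilon$.

**Step 3: The other scenarios and the technology.** For each $i\ge1$, Lemma B.2(ii) provides two points at which $\pi_i=1$. The choice $h=\theta_i-1$ gives a *large* point in $[\ell_i,\theta_i]$. The choice $h=\Theta-1$ gives a *small* point in $[\bar z,\Theta]$. Both are at least $\bar z$, and hence at least $x_0$.

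Choose $x_1,\dots,x_J$ in order, and write $S_j:=\sum_{i=1}^jx_i/\theta_i$ with $S_0=0$. Let $x_i$ be the large point if $S_{i-1}<krJ$, and the small point otherwise. A large point contributes between $\rho-2^{-i}$ and $1$ to the sum. The small points together contribute at most $1$. Since $\rho>kr$,
$$S_j\ge krj-1\quad(0\le j\le J),\qquad S_J\le krJ+2. \tag{12}$$

Let $c=0$, and let the feasible vectors of cycle sizes be
$$Z:=\bigl\{y\in\mathbb R^{J+1}:\ 0\le y_0\le\theta_J+1,\ \ y_0\le y_i\le y_0+x_i-x_0\ \text{ for }1\le i\le J\bigr\}.$$
An owner commits to a base cycle $y_0$, learns the scenario before period 1, and may then add up to $x_i-x_0$. The set $Z$ is compact and convex, contains $0$ and $x=(x_0,\dots,x_J)$, and allows only cycles of size at most $M-1$.

**Step 4: The policy $x$ is an equilibrium for $k$ owners.** Fix $y\in Z$ and let $z_i=(1-1/k)x_i+y_i/k$. The gain from deviating to $y$ is a positive multiple of $A\Delta_0+\Delta$, where
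$$\Delta:=\sum_{i=1}^J\frac{y_i\pi_i(z_i)-x_i}{\theta_i}.$$
By Lemma B.2(i) and the definition of $Z$,
$$y_i\pi_i(z_i)-x_i\le y_i-x_i\le y_0-x_0. \tag{13}$$
If $z_0\le\bar z$, then (13) gives $\Delta\le A\sigma(y_0-x_0)$, and (11) shows that the gain is nonpositive.

If $z_0>\bar z$, then $A\Delta_0\le-(7k+1)$ by (11). It suffices to show that $\Delta\le7k+1$. Let $j$ be the number of indices $i\in\{1,\dots,J\}$ with $2k\theta_i\le y_0$.

For $1\le i\le j$, we have $z_i\ge y_i/k\ge2\theta_j$, so $z_i-\ell_i\ge\theta_j$. Lemma B.2(i) gives
$$\frac{y_i\pi_i(z_i)}{\theta_i}\le\frac{kz_is_i}{\theta_i(z_i-\ell_i)}=\frac{ks_i}{\theta_i}\Bigl(1+\frac{\ell_i}{z_i-\ell_i}\Bigr)\le k\bigl(r+2^{-i}+2^{i-j}\bigr).$$
These indices contribute at most $krj+3k-S_j$ to $\Delta$, which is at most $3k+1$ by (12).

If $j<J$, then $y_0<2k\theta_{j+1}$. By (13), the remaining indices contribute at most $\sum_{i>j}y_0/\theta_i\le4k$. Thus $\Delta\le7k+1$, and $x$ is a symmetric equilibrium.

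**Step 5: Welfare.** The equilibrium has value at most $A\theta_0+S_J$. The feasible policy $y_i\equiv\theta_J+1$ saves $\theta_i$ in every scenario, so $W^*\ge J$. By (12),
$$\frac{W(x)}{W^*}\le kr+\frac{A\theta_0+2}{J}.$$
Taking $J$ large completes the proof. ∎

## Appendix C. Theorem Statements and Proofs for Section 6

### C.1. Asymmetric Equilibria

**Theorem C.1 (All Pure Equilibria).** *Consider $k\le n<\infty$ identical owners and $P=P^{k,\kappa}$ with $\kappa\ge\kappa_k$. Suppose that, in almost every scenario, $\lambda_\omega$ is $L$-Lipschitz and $P$ is differentiable. Let $(y_1,\dots,y_n)$ be any pure Nash equilibrium. Then its aggregate $Q$ is a symmetric equilibrium and $w\sum_bc(y_b)=c(Q)$. In particular, its value $V(Q)-w\sum_bc(y_b)$ is at least $W^*/\kappa$.*

*Proof of Theorem C.1.* Let $B(\omega)$ be minus the Jacobian of $P$ at $Q(\omega)$. By (6), $P$ is the gradient of a concave function in each scenario, so $B$ is symmetric and positive semidefinite. Since $P$ is $\kappa L$-Lipschitz, we may differentiate under the expectation. Owner $b$'s first-order condition is
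$$\langle P(Q)-wBy_b,\,X-y_b\rangle\le c(X)-c(y_b)\qquad\text{for all }X\in Z. \tag{14}$$
Take $X=Q$ and average over $b$ to obtain
$$w^2\sum_b\langle B(y_b-Q),y_b-Q\rangle\le c(Q)-w\sum_bc(y_b).$$
The left side is nonnegative, and the right side is nonpositive by convexity. Both therefore vanish, and $By_b=BQ$ for every $b$.

Averaging (14) for a general $X$ now gives
$$\langle P(Q)-wBQ,\,X-Q\rangle\le c(X)-c(Q).$$
The left side is the directional derivative of the concave functional $F=wR+(1-w)\Phi$. Hence $Q$ maximizes $F-c$, and Theorems 1 and 2 apply. ∎

### C.2. Heterogeneous Owners

Consider the two-period market with the step curve $p(d)=\mathbf 1\{d>0\}$ and net demands $(-4,1)$. A cycle $z\in[0,3]$ saves $\min\{z,1\}$. A strategic owner has capacity $h_1\ge0$ and unit cost $c_1\ge0$. A price-taking fringe has capacity $h_2\ge0$ and unit cost $c_2\ge0$, with $h_1+h_2\le3$. In equilibrium, the owner best responds to the fringe's quantity, and the fringe best responds to the price.

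**Theorem C.2 (Heterogeneous Owners).** *For every regular uniform price rule and every $\rho\in(0,1]$, some such instance either has no equilibrium or has an equilibrium with value below $\rho W^*$.*

*Proof of Theorem C.2.* Suppose not. The price-taking arguments in Lemma B.2, applied with $h_1=0$, show that $\pi(z)\le\min\{1,1/z\}$ and that $\pi=1$ somewhere in $[\rho,1]$. For $\delta\ge0$, define
$$\zeta_\delta:=\max\{z\in[\rho,3]:\pi(z)\ge1-\delta\}.$$
Then $\zeta_0\le1$, and upper semicontinuity implies $\zeta_\delta\downarrow\zeta_0$ as $\delta\downarrow0$. Fix $\eta\in(0,\rho/4)$ and choose $\delta\in(0,1)$ with $\zeta_\delta\le\zeta_0+\eta^2$. Set
$$h_1=1,\qquad c_1=1-\delta,\qquad h_2=\zeta_0-\eta,\qquad c_2=1-\eta\delta .$$

Let $q\in[0,1]$ be the owner's best response when the fringe supplies $h_2$. It exists by regularity. Supplying $\eta$ earns $\eta\delta$, so
$$q\bigl(\pi(h_2+q)-1+\delta\bigr)\ge\eta\delta .$$
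This forces $\pi(h_2+q)>1-\delta$, so $h_2+q\le\zeta_\delta$ and $q\le\eta+\eta^2$. The same inequality then gives
$$\pi(h_2+q)\ge1-\delta+\frac{\delta}{1+\eta}\ge c_2 .$$
Supplying $h_2$ is therefore optimal for the fringe, and the profile is an equilibrium. Its value is at most $\delta q+\eta\delta h_2\le3\eta\delta$. The owner alone could create value $\delta$, so the ratio to the optimum is at most $3\eta<\rho$, a contradiction. ∎
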